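# Optimal estimation of the jump rate of a piecewise-deterministic process with an unknown clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A piecewise-deterministic Markov process jumps when its integrated jump rate reaches an exponential threshold. We show that the rate can be estimated optimally, up to its scale, without the exponential law. The flow is known, the rate is positive and Hölder of order $s\ge1$ on a flow tube in $\mathbb R^d$, and $n$ jumps of one path are observed. Each threshold is independent of the new post-jump location given the past. In a first case, the transition kernel has a known density and the thresholds may be dependent, nonstationary or deterministic. In a second case, the thresholds are i.i.d. and the kernel is unknown, possibly singular. The post-jump locations must cover the upstream end of the tube. The law of the thresholds (in the first case, their empirical law, up to a small error) must have a positive density of bounded variation on one interval. At the downstream end we obtain the uniform rate $(\log n/n)^{s/(2s+d)}$, which is minimax even for a known exponential clock. At the upstream end, where jumps may never occur, we obtain the minimax rate $(\log n/n)^{s/(2s+d+2)}$, provided $2s(s+1)>d$ in the second case. Under further regularity, an estimator that knows the clock can be matched to first order.

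## 1 Introduction

A piecewise-deterministic Markov process (PDMP) in the sense of Davis [7] is built from a flow $\Phi$, a jump rate $\lambda$ and a transition kernel $\mathcal Q$. From a post-jump location $Z_i$, it follows the flow until it meets the boundary of the state space or until $\int_0^t\lambda(\Phi(Z_i,r))\,dr$ reaches a threshold $V_i$. The kernel $\mathcal Q$ then selects a new location. We call the sequence $(V_i)$ the *clock*. In a PDMP it consists of independent standard exponential variables.

This hypothesis is strong. If an unobserved environment multiplies the rate by $\Theta_i$ between two jumps, the threshold is divided by $\Theta_i$, and the $\Theta_i$ may be inherited or may drift. In cell division, the three competing descriptions reviewed in [9] are all threshold models. The sizer has an exponential clock, the timer has a constant $\lambda$, and the adder has $\lambda$ proportional to the growth speed. The last two have an arbitrary threshold law.

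Nonparametric estimation of $\lambda$ has been developed for the exponential clock, and [1] gives a recent review. The conditional law of the inter-jumping times is estimated in [2]. In dimension one, Krell and Schmisser [14] obtain an adaptive estimator that is minimax up to logarithms. In dimension $d$, with forced jumps, Azaïs and Muller-Gueudin [3] observe that every point $\xi$ of the backward orbit of $x$ gives a consistent estimator of $\lambda(x)$. They select the one with the smallest variance. Under Lipschitz conditions their rates approach $n^{-1/(d+3)}$.

Our starting point is this redundancy. If the thresholds have hazard function $\alpha$, the estimator indexed by $\xi$ targets $\lambda(x)\,\alpha(\int_\xi^x\lambda)$, the integral being taken along the flow. The disagreement between the estimators thus carries information on the clock. We show that this information is sufficient to remove the clock from the problem at no cost in the rate.

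We work on a flow tube with a known flow, a positive rate of smoothness $s\ge1$, and either of the two sets of conditions in Subsection 2.2. Case A has a known transition density and allows a different unknown threshold law at every jump. Case B has i.i.d. thresholds and an unknown kernel. The results are as follows.

- The thresholds of the paths that start upstream and jump downstream are recovered, up to scale and a common shift, faster than $\lambda$ can be estimated (Theorem 3.1).
- Downstream, $\lambda$ is estimated up to scale at rate $(\log n/n)^{s/(2s+d)}$. Upstream the rate is $(\log n/n)^{s/(2s+d+2)}$, with $2s(s+1)>d$ in case B (Theorem 3.2). The regularity asked of the clock does not grow with $s$, and no smoothness is asked of $\mathcal Q$.
- Both rates are minimax, even for a known clock law and a known kernel (Theorem 3.4).
- Under additional regularity, the occurrence–exposure estimator computed with the true hidden intensities can be reproduced up to a negligible error (Theorem 3.5).

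For the exponential clock, $s/(2s+d)$ is the exponent one expects from marker-dependent hazard estimation [17]. To our knowledge, it is new that this exponent survives the loss of the clock.

Threshold models are known in survival analysis as cumulative exposure or accelerated failure time models [6, 16], usually with a parametric rate. Choosing a rate so that the residuals are independent of a randomized variable is an idea of Robins and Tsiatis [18]. For $d=1$ and i.i.d. data, our model is a transformation model. The closest results are then [5, 12], where the transformation is estimated at rate $n^{-1/2}$ under high-order smoothness of the error and design densities. Identification under frailty goes back to [10], and Brinch [4] showed that time-varying covariates remove the need for moment conditions. These works concern independent individuals with a common error law.

Section 2 describes the model and the assumptions. Section 3 gives the estimators and the results, which are proved in Appendices A to E.

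## 2 Problem formulation

**List of notations.** We fix $s\ge1$, $L>1$, $\ell\ge4$ and $q_*\in(0,1]$. The norm $\|g\|_s$ is the usual Hölder norm: it bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of the highest ones. With $r_n=\log n/n$, we put
$$h=r_n^{\frac1{2s+d}},\qquad k=r_n^{\frac1{2s+d+2}},\qquad \delta=r_n^{1/\left(2+\frac{d-1}s+\frac1{s+1}\right)} .$$
Then $\sqrt{r_n}\le\delta\le h^s\le k^s$, and $\delta/h^s$ decays like a power of $n$. Unless stated otherwise, the constants $c$, $C$, $n_0$ and those in $O(\cdot)$ depend only on $d,s,L,\ell,q_*$ and on the fixed exponents and kernels chosen below.

### 2.1 Definition and notation

Let $\Phi$ be a known flow, $E\subset\mathbb R^d$ an open set, and $t^+(x)$ the time at which the flow from $x$ reaches $\partial E$. The locations $Z_i\in E$ and the thresholds $V_i>0$ are adapted to a filtration $(\mathcal F_i)_{i\ge0}$, which may contain hidden variables. The inter-jumping times, assumed finite, are
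$$S_{i+1}=\inf\Big\{t:\int_0^t\lambda(\Phi(Z_i,r))\,dr\ge V_i\Big\}\wedge t^+(Z_i).$$
Given $\mathcal F_i$, the location $Z_{i+1}$ has law $\mathcal Q(\Phi(Z_i,S_{i+1}),\cdot)$. We observe $Z_0,S_1,\dots,Z_n,S_{n+1}$.

We work in a known flow tube, that is, a continuous injection $\Psi:[0,1]^{d-1}\times[0,\ell]\to E$ with $\Psi(b,u)=\Phi(\Psi(b,0),u)$. Points, functions and densities are written in the coordinates $z=(b,u)$. The two ends of the tube are
$$\mathbb U=[0,1]^d\quad\text{(upstream)},\qquad \mathbb W=[0,1]^{d-1}\times J,\quad J=[\ell-1,\ell]\quad\text{(downstream)}.$$
The concentric cubes of side $1/2$ are $\mathbb U_0$ and $\mathbb W_0$. The interval of length $3/4$ concentric with $J$ is $J'$. For a smooth flow, any $x$ and any $\xi\ne x$ on its backward orbit in $E$ are the centres of such cubes $\mathbb W$ and $\mathbb U$, after a change of time unit. This is the flow-box theorem.

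Multiplying $\lambda$ and all the $V_i$ by a constant leaves the data unchanged, so the scale must be fixed. We set
$$\Sigma=\Big\{l:\mathbb R^d\to[1/L,\infty)\ :\ \|l\|_s\le L,\ \int_{J'}l(0,y)\,dy=\tfrac34\Big\}.$$
For a continuous function $l$ bounded away from zero, let
$$\Lambda_l(b,u)=\int_0^ul(b,t)\,dt,\qquad A_l(z,y)=\Lambda_l(b,y)-\Lambda_l(b,u),$$
and let $T_l(z,\cdot)$ be the inverse of $A_l(z,\cdot)$. When $Z_i\in\mathbb U$ we write
$$Z_i=(B_i,U_i),\qquad Y_i=U_i+S_{i+1},\qquad W_i=(B_i,Y_i).$$
Sums involving these variables run over the $i\in\{1,\dots,n\}$ with $Z_i\in\mathbb U$.

### 2.2 Assumptions

**Assumption 2.1.** On the tube, $\lambda$ coincides with an element of $\Sigma$. For $i\ge1$, the variables $V_i$ and $Z_i$ are conditionally independent given $\mathcal F_{i-1}$.

Some restriction on the link between $V_i$ and $Z_i$ is necessary. Without one, any positive rate reproduces the observed path with suitable thresholds.

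Since the tube lies in $E$, we have $Y_i=T_\lambda(Z_i,V_i)$ whenever either side is at most $\ell$. Our statistics do not distinguish between values of $Y_i$ above $\ell$, so forced jumps need no separate treatment.

The thresholds that lead from $\mathbb U$ to $\mathbb W$ form the compact interval $\mathcal V=A_\lambda(\mathbb U\times J)\subset(0,\infty)$. A function $F$ is called *regular* if it is absolutely continuous on $\mathcal V$, with a derivative $f$ satisfying $1/L\le f\le L$ and having total variation at most $L$. Nothing is required outside $\mathcal V$.

We assume one of the following two cases. Each comes with an event $\Omega_n$ on which the results hold.

**Case A (no model for the clock).** On $\mathbb U$, the kernel $\mathcal Q$ has a known density. Let $q_i$ be the density of $Z_i$ on $\mathbb U$ given $\mathcal F_{i-1}$. Put $a_i=1$ if $q_i\ge q_*$ almost everywhere on $\mathbb U$, and $a_i=0$ otherwise. Define
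$$F_n(v)=\frac1n\sum_{i=1}^na_i\mathbf 1\{V_i\le v\},\qquad \Omega_n=\Big\{\sup_{\mathcal V}|F_n-F|\le L\delta\ \text{ for some regular }F\Big\}.$$
On $\Omega_n$, the letter $F$ denotes any such function. It may depend on the path.

**Case B (no model for the transitions).** Given $\mathcal F_{i-1}$, the threshold $V_i$ has a fixed, unknown, regular distribution function $F$, and we set $F_n=F$. The kernel $\mathcal Q$ is arbitrary and unknown.

Fix $\frac1{d+1}<\gamma<\gamma'<\frac1d$. If $2s(s+1)>d$, we can and do take $\gamma>\frac{s+1}{s(2s+d+2)}$. Partition $\mathbb U$ into dyadic cubes of side $\eta\asymp n^{-\gamma}$, called *cells*, and these into dyadic cubes of side $\zeta\asymp n^{-\gamma'}$, called *sites*. Split $\{1,\dots,n\}$ into $M=\lceil2/(\gamma'-\gamma)\rceil$ consecutive periods whose lengths differ by at most one. Then $\Omega_n$ is the event that, in each period, $(Z_i)$ visits each site at least $N=\lfloor q_*n\zeta^d/(4M)\rfloor$ times.

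**Proposition 2.2.** For $n$ large enough, the following holds.

1. In case A, let $V_i$ be exponential with rate $\Theta_i$ given $\mathcal F_{i-1}$, for any positive predictable sequence $(\Theta_i)$. Fix $\theta\in(0,1)$, and let $\Omega_n'$ be the event that at least $\theta n$ indices $i\le n$ have $a_i=1$ and $\theta\le\Theta_i\le1/\theta$. If $L$ is large enough in terms of $\lambda$ and $\theta$, then $\mathbb P(\Omega_n'\setminus\Omega_n)\le n^{-2}$.
2. In case B, suppose that the kernel $\mathcal P$ of $(Z_i)$ satisfies $\sup_i\mathbb E\|\mathcal P^j(Z_i,\cdot)-\nu_\infty\|_{TV}\le C_1\rho^j$ for some $C_1$ and $\rho<1$. Suppose that $\nu_\infty$ dominates $q_*$ times Lebesgue measure on $\mathbb U$. Then $\mathbb P(\Omega_n)\ge1-n^{-2}$.

Item 1 is a process with jump intensity $\Theta_i\lambda$, with no stationarity, mixing or moment condition on $(\Theta_i)$. When all the $a_i$ equal one, case A also covers deterministic clocks such as $V_i=v_0(i\sqrt2\bmod1)$, for $\max\mathcal V<v_0\le L$.

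We say that a statement holds *with high probability on $\Omega_n$* if, for $n\ge n_0$, the probability that $\Omega_n$ occurs and the statement fails is at most $n^{-2}$.

## 3 Estimation procedure

### 3.1 Weighting the post-jump locations

We first weight the $Z_i$ so that they mimic Lebesgue measure on $\mathbb U$. In case A we use the inverse probability weights $w_i=w_i^0=a_i/(nq_i(Z_i))$.

In case B, let $w_i^0=\zeta^d/N$ for the first $N$ visits to each site in the first period, and $w_i^0=0$ otherwise. The finer weights $w_i$ are built period by period, each period correcting the quadrature error left by the earlier ones.

Let $p=\lceil2/(\gamma-\frac1{d+1})\rceil$. For a cell $\Gamma$ and a polynomial $P$ of degree at most $p$, the error before period $j$ is
$$\rho_j(P)=\int_\Gamma P-\sum_{i\text{ before period }j}w_i\mathbf 1_\Gamma(Z_i)P(Z_i).$$
For large $n$ there is a unique polynomial $P_j$ of degree at most $p$ such that $\rho_j(P)=\zeta^d\sum_zP_j(z)P(z)$ for all such $P$, where $z$ runs over the centres of the sites of $\Gamma$. In period $j$, each of the first $N$ visits to the site centred at $z$ receives the weight $w_i=\zeta^dP_j(z)/N$. Other visits receive zero.

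Thus $w_i$ depends only on $Z_1,\dots,Z_i$, which preserves the martingale structure. Sequential correction of weights was used for a similar purpose in linear regression in [8].

### 3.2 Inference for the clock

Partition $\mathbb U$ into dyadic *boxes* $R$ with transverse side $h_1\asymp\delta^{1/s}$ and length $h_2\asymp\delta^{1/(s+1)}$ along the flow. Their volume satisfies $r_n/|R|\asymp\delta^2$. In case B they are unions of sites for large $n$.

A box is *admissible* for $(l,t)$ if $T_l(z,t)\in J$ for all $z\in\overline R$. We then put
$$\widehat H_R(l,t)=\frac1{|R|}\sum_iw_i^0\mathbf 1_R(Z_i)\mathbf 1\{Y_i\le T_l(Z_i,t)\}.$$
This is the local distribution function of the thresholds implied by the candidate $l$. For $l=\lambda$ it should not depend on the starting box. We therefore define
$$\mathcal D(l)=\sup\big\{|\widehat H_R(l,t)-\widehat H_{R'}(l,t)|:\ t\in\mathbb R,\ R\text{ and }R'\text{ admissible for }(l,t)\big\}.$$
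Let $\hat l$ minimize $\mathcal D$ over a finite subset of $\Sigma$ that is $\delta$-dense for the uniform norm on the tube. Let $\widehat F(t)=\widehat H_R(\hat l,t)$ for the first admissible box $R$ in a fixed order, and $\widehat F(t)=0$ if there is none.

**Theorem 3.1.** Under Assumption 2.1, in case A or B, with high probability on $\Omega_n$ there is a number $\Delta$ such that
$$\sup_{\mathbb U\times J'}\Big(|A_{\hat l}+\Delta-A_\lambda|+|\widehat F(A_{\hat l})-F(A_\lambda)|\Big)\le C\delta .$$

The proof is in Appendix B. In particular, $V_i=A_{\hat l}(Z_i,Y_i)+\Delta+O(\delta)$ for every $i$ with $Z_i\in\mathbb U$ and $Y_i\in J'$.

### 3.3 Optimal estimation of the jump rate

Differentiating the bound of Theorem 3.1 would not give the optimal rate. We use it only to compute the denominators of two ratio estimators.

Let $\mathbb K$ be a smooth function supported in the unit ball, with integral one and vanishing moments of orders $1$ to $\lceil s\rceil$. Write $\mathbb K_h=h^{-d}\mathbb K(\cdot/h)$. Let $\omega$ and $\omega^*$ be smooth probability densities on $\mathbb R$, compactly supported in $(0,1)$ and $J'$ respectively, and let $\chi(y)=\int_y^\infty\omega^*$.

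For $x=(b,y)\in\mathbb W_0$, we set
$$\widehat\lambda(x)=\frac{\sum_iw_i\,\omega(U_i)\,\mathbb K_h(W_i-x)}{\displaystyle\int\partial_u\Big(\frac{\omega(u)}{\hat l(b,u)}\Big)\,\widehat F\big(A_{\hat l}((b,u),y)\big)\,du}.\tag{1}$$
For $x=(b,u)\in\mathbb U_0$, with $\partial_d$ the derivative in the last coordinate, we set
$$\widehat\lambda(x)=\frac{\sum_iw_i\,\chi(Y_i)\,(\partial_d\mathbb K_k)(Z_i-x)}{\displaystyle-\int\partial_y\Big(\frac{\omega^*(y)}{\hat l(b,y)}\Big)\,\widehat F\big(A_{\hat l}(x,y)\big)\,dy}.\tag{2}$$
A ratio with zero denominator is set to zero.

Estimator (1) averages over the starting points of the backward orbit instead of selecting one of them. The average convolves the law of the clock with a smooth function. This is why the clock need not be as regular as $\lambda$.

**Theorem 3.2.** Under Assumption 2.1, in case A or B, with high probability on $\Omega_n$,
$$\sup_{\mathbb W_0}|\widehat\lambda-\lambda|\le C\Big(\frac{\log n}n\Big)^{\frac s{2s+d}}.$$
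In case A, and in case B if $2s(s+1)>d$, we also have, with high probability on $\Omega_n$,
$$\sup_{\mathbb U_0}|\widehat\lambda-\lambda|\le C\Big(\frac{\log n}n\Big)^{\frac s{2s+d+2}}.$$

The proof is in Appendix C.

**Remark 3.3.** An ordinary PDMP with rate $c_1\lambda$ falls under case B, for $L$ large enough, with $F(v)=1-e^{-c_1v}$. Let $t_1<t_2$ be the values of $A_{\hat l}(0,\cdot)$ at the endpoints of $J'$. By Theorem 3.1 and the normalization,
$$\frac43\log\frac{1-\widehat F(t_1)}{1-\widehat F(t_2)}=c_1+O(\delta).$$
The scale is then recovered too, and Theorem 3.2 applies to the unnormalized rate, in any dimension and with forced jumps.

For the lower bounds, take $E=(-1,2)^{d-1}\times(-1,\ell+1)$, $\Phi((b,u),t)=(b,u+t)$, and $\mathcal Q(x,\cdot)$ uniform on $\mathbb U$. Let the thresholds be i.i.d. with a *known* law $F$. For regular $F$, this model belongs to both cases and $\mathbb P(\Omega_n)\to1$.

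**Theorem 3.4.** In this model there is $c>0$, depending also on $F$, such that the following holds for large $n$. The infima run over all estimators.

1. If $F$ has a positive Lipschitz density on $[\ell-2,\ell]$, for instance if it is exponential, then
$$\inf_{\tilde\lambda}\sup_{\lambda\in\Sigma}\mathbb P\Big(\sup_{\mathbb W_0}|\tilde\lambda-\lambda|\ge c\,r_n^{\frac s{2s+d}}\Big)\ge\frac12 .$$
2. If $V_i-1$ has the $\mathrm{Gamma}(3,1)$ law, then
$$\inf_{\tilde\lambda}\sup_{\lambda\in\Sigma}\mathbb P\Big(\sup_{\mathbb U_0}|\tilde\lambda-\lambda|\ge c\,r_n^{\frac s{2s+d+2}}\Big)\ge\frac12 .$$

The proof, in Appendix D, uses only rates with $\mathcal V=[\ell-2,\ell]$. For these, both clocks are regular when $L$ is large enough, so the bounds match Theorem 3.2. For the rates used in item 2, the process never jumps while in $\mathbb U$, and (2) still estimates $\lambda$ there.

### 3.4 What would be gained by knowing the clock?

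Suppose that, given $\mathcal F_{i-1}$, the threshold $V_i$ has distribution function $F_{(i)}$, with density $f_i$ and hazard $\alpha_i=f_i/(1-F_{(i)})$ on $\mathcal V$. The jump intensity is then $\lambda\,\alpha_i(A_\lambda)$. In Proposition 2.2(1), the second factor is the hidden variable $\Theta_i$.

An observer who knew this factor could compute the occurrence–exposure estimator $\mathcal O/\mathcal E$, as in [17], from the paths selected by $\omega$:
$$\mathcal O(x)=\frac1n\sum_i\omega(U_i)\mathbb K_h(W_i-x),$$
$$\mathcal E(x)=\frac1n\sum_i\omega(U_i)\int_{-\infty}^{Y_i}\mathbb K_h((B_i,y)-x)\,\alpha_i(A_\lambda(Z_i,y))\,dy .$$

**Theorem 3.5.** In addition to Assumption 2.1, suppose that on $\mathcal V$ we have $\alpha_i\le L$ and that $f_i$ has total variation at most $L$. Suppose that, given $\mathcal F_{i-1}$, the location $Z_i$ has a density $q_i\le L$ on $\mathbb U$. There is a statistic $\widehat{\mathcal E}$ such that, with high probability on $\Omega_n$:

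1. $\sup_{\mathbb W_0}|\widehat{\mathcal E}-\mathcal E|\le C\delta$ in case A, if $q_i$ is absolutely continuous in $u$ with $|\partial_uq_i|\le Lq_i$;
2. $\sup_{\mathbb W_0}|\widehat{\mathcal E}-\mathcal E|\le C\delta^{\beta/(\beta+1)}$ in case B, if $\|f\|_\beta\le L$ on $\mathcal V$ for a given $\beta\ge1$.

The proof is in Appendix E. In item 1, and in item 2 for $\beta$ large, the error is smaller than $n^{-s/(2s+d)}$ by a power of $n$. At a point where $\mathcal O$ is bounded and $\mathcal E$ is bounded away from zero, $\mathcal O/\widehat{\mathcal E}$ therefore inherits any limit law of $\mathcal O/\mathcal E$ at that scale, with the same variance.

**Remark 3.6.** The procedure uses $s$, $L$ and $q_*$, and $\hat l$ comes from an exhaustive search. We claim neither adaptivity nor computational efficiency. We do not treat $s<1$, dependent thresholds together with an unknown kernel, or the optimal upstream rate in case B when $2s(s+1)\le d$.

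## Appendix A. Weights and concentration

Throughout the proofs, $n$ is large.

**Lemma A.1.** In case B, $|w_i|\le C/n$, and the weights of each site have total absolute value at most $C\zeta^d$. The same holds for $w_i^0$. On $\Omega_n$, if $g$ satisfies $|D^jg|\le Ch^{-j}$ inside each cell for $0\le j\le p+1$, then
$$\Big|\sum_iw_ig(Z_i)-\int_{\mathbb U}g\Big|\le Cn^{-2}.$$

*Proof.* Fix a cell $\Gamma$. Let $\|P\|$ be the uniform norm on $\Gamma$, and $\|\rho\|=\sup_P|\rho(P)|/(\eta^d\|P\|)$. Since $\zeta/\eta\to0$ and the degree is fixed, $(\zeta/\eta)^d\sum_zP(z)^2\ge c\|P\|^2$. Taking $P=P_j$ gives $\|P_j\|\le C\|\rho_j\|$.

We have $\|\rho_1\|\le1$, and $\|\rho_{j+1}\|\le C\|\rho_j\|$ on every path. As $M$ is fixed, the bounds on the weights follow.

On $\Omega_n$, let $\bar P_z$ be the average of $P$ over the $N$ weighted visits to site $z$ in period $j$. Then
$$\rho_{j+1}(P)=\zeta^d\sum_zP_j(z)\,(P(z)-\bar P_z).$$
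Since $|\nabla P|\le C\|P\|/\eta$, we get $\|\rho_{j+1}\|\le C(\zeta/\eta)\|\rho_j\|$, and so $\|\rho_{M+1}\|\le Cn^{-2}$. Finally, $h\ge n^{-1/(d+1)}$, so on each cell $g$ is within $C(\eta/h)^{p+1}\le Cn^{-2}$ of its Taylor polynomial of degree $p$. Summing over the cells completes the proof. ∎

We use Freedman's inequality [11]. If a martingale starts at zero, has increments bounded by $m$ and has predictable variation at most $\sigma^2$, its absolute value exceeds $t$ with probability at most $2\exp(-t^2/(2\sigma^2+2mt))$.

Let $\varphi(z,y)$ be measurable on $\mathbb U\times\mathbb R$, bounded by $C$, and zero for $y>\ell$. Put
$$\bar\varphi(z)=\int\varphi(z,T_\lambda(z,v))\,F_n(dv).$$
We say that $\varphi$ has *size* $a$ if it vanishes unless $z$ lies in a given rectangle of volume $a$, or unless $(b,y)$ lies in a given rectangle of volume $a$ contained in $\mathbb W$. In case B, the sides must be at least $\zeta$.

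**Lemma A.2.** Fix $\kappa>0$. If $\varphi$ has size $a\ge r_n$, then with probability at least $1-n^{-\kappa}$,
$$\sum_iw_i\varphi(Z_i,Y_i)=O(\sqrt{ar_n})+\begin{cases}\int_{\mathbb U}\bar\varphi&\text{in case A},\\ \sum_iw_i\bar\varphi(Z_i)&\text{in case B},\end{cases}$$
with a constant depending also on $\kappa$. The same holds for $w_i^0$.

*Proof.* Condition the $i$-th term on $\mathcal F_{i-1}\vee\sigma(V_i)$ in case A, and on $\mathcal F_{i-1}\vee\sigma(Z_i)$ in case B. By Assumption 2.1, the displayed expression is the compensator. The increments are $O(1/n)$. The predictable variation is at most $\frac Cn\int\overline{\varphi^2}$ in case A, and $\frac Cn\sum_i|w_i|\overline{\varphi^2}(Z_i)$ in case B.

Both are $O(a/n)$. For the first type of support this is immediate, using Lemma A.1 in case B. Suppose now that the support is $(b,y)\in G\times J_0$. In case A, the set $\{u:T_\lambda((b,u),v)\in J_0\}$ has length at most $L^2|J_0|$ for each $v$. In case B, the set $\{v:T_\lambda(z,v)\in J_0\}$ has $F$-measure at most $L^2|J_0|$, and $\sum_i|w_i|\mathbf 1_G(B_i)\le C|G|$. Freedman's inequality gives the result. ∎

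The bound thus holds simultaneously for polynomially many functions $\varphi$. For kernel statistics it holds uniformly in $x$. Indeed, these statistics and their compensators are $n^C$-Lipschitz in $x$, so a grid of polynomial size suffices.

*Proof of Proposition 2.2.* For item 1, let $F(v)=n^{-1}\sum_{i=1}^na_i(1-e^{-\Theta_iv})$ and $\mathcal V=[v_1,v_2]$. On $\mathcal V$ the derivative of $F$ is nonincreasing and at most $1/v_1$. On $\Omega_n'$ it is at least $\theta^2e^{-v_2/\theta}$, so $F$ is regular for $L$ large. For each $v$, $n(F_n-F)(v)$ is a martingale with bounded increments. Apply Freedman's inequality on a grid of mesh $1/n$, and use that $F_n$ is monotone and $F$ is Lipschitz. With probability at least $1-n^{-2}$, $\sup_{\mathcal V}|F_n-F|=O(\sqrt{r_n})=o(\delta)$.

For item 2, split each period into arithmetic progressions of step $\lceil\log^2n\rceil$ and discard the first term of each. Along a progression, the law of the $Z_i$ is within $C_1n\rho^{\log^2n}$ in total variation of that of an i.i.d. sample from $\nu_\infty$. For such a sample, the expected count of each site is at least a positive power of $n$. By Chernoff's bound, all counts exceed half their expectation, except with a probability smaller than any power of $n$. Summing over the progressions gives at least $N$ visits per site and period. ∎

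## Appendix B. Proof of Theorem 3.1

We first show that the thresholds implied by $\hat l$ are nearly a function of the true ones. Additivity along the flow then forces this function to be nearly affine.

Extend $f$ from $\mathcal V$ to $\mathbb R$ by constants, and let $\bar F$ be its primitive that equals $F$ on $\mathcal V$.

### B.1 Polynomial approximation

Since $s\ge1$, Hölder bounds are preserved by products, by composition, and by inversion of the map $(b,u)\mapsto(b,\Lambda_l(b,u))$, whose Jacobian is at least $1/L$. For $l\in\Sigma$ and $|t|\le L\ell$, put $\vartheta_{l,t}(z)=A_\lambda(z,T_l(z,t))$. We have
$$\partial_uT_l=\frac{l(z)}{l(b,T_l)},\qquad\partial_u\vartheta_{l,t}=\lambda(b,T_l)\,\partial_uT_l-\lambda(z).$$
Hence $g=T_l(\cdot,t)$ and $g=\vartheta_{l,t}$ satisfy, on the tube,
$$\|g\|_s+\|\partial_ug\|_s\le C.\tag{3}$$

Consider a block of $m^d$ adjacent boxes, with $m$ fixed. Write $g(b,u)=g(b,u_0)+\int_{u_0}^u\partial_ug$ and apply Taylor's formula to $g(\cdot,u_0)$ and to $\partial_ug$. On the block, $g$ is within $C(h_1^s+h_2^{s+1})\le C\delta$ of a polynomial of degree at most $\lceil s\rceil$ with bounded coefficients.

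This yields a sampling inequality, in the spirit of [15]. *Let $g$ satisfy (3), and let $Q_0\subset\mathbb U$ be a dyadic cube of fixed side. If each closed box in $Q_0$ contains a point where $|g|\le C\delta$, then $\sup_{Q_0}|g|\le C'\delta$.*

To see this, rescale a block to the unit cube. A polynomial $P$ of degree at most $\lceil s\rceil$ has $|\nabla P|\le C\sup|P|$ there. For $m$ large enough, $\sup|P|$ is thus at most twice the maximum of $|P|$ over any set that meets every box. Apply this to the polynomial approximating $g$, and cover $Q_0$ by blocks.

### B.2 Local distribution functions

Let $\nu_R$ be the uniform law on $R$ in case A. In case B, let it be $|R|^{-1}\sum_iw_i^0\mathbf 1_R(Z_i)\delta_{Z_i}$, where $\delta_{Z_i}$ is the Dirac mass. This is a probability measure on $\Omega_n$. We claim that, with high probability on $\Omega_n$,
$$\widehat H_R(l,t)=\int F(\vartheta_{l,t})\,d\nu_R+O(\delta)\tag{4}$$
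for all $l\in\Sigma$, all $t$ and all admissible $R$.

Round the coefficients of the polynomial approximating $T_l(\cdot,t)$ on $R$ to multiples of $\delta$, add $\pm C\delta$, and truncate the values to $J$. This gives functions $g^-\le T_l(\cdot,t)\le g^+$ with $g^+-g^-\le C\delta$. They belong to a deterministic family of polynomial size.

Apply Lemma A.2 to the functions $\mathbf 1_R(z)\mathbf 1\{y\le g^\pm(z)\}$. After division by $|R|$, the stochastic error is $O(\sqrt{r_n/|R|})=O(\delta)$. The compensator becomes $\int F_n(A_\lambda(z,g^\pm(z)))\,\nu_R(dz)$. It is within $C\delta$ of the integral in (4), because $|F_n-F|\le L\delta$ on $\mathcal V$ and $F$ is Lipschitz there. Since $w_i^0\ge0$, the two statistics bracket $\widehat H_R(l,t)$, and (4) follows.

The rest of the proof is deterministic.

### B.3 A functional equation

Let $l_0$ be a point of the finite set within $\delta$ of $\lambda$. On admissible boxes, $|\vartheta_{l_0,t}-t|\le\ell\delta$. By (4), $\widehat H_R(l_0,t)=\bar F(t)+O(\delta)$. Hence $\mathcal D(\hat l)\le\mathcal D(l_0)\le C\delta$.

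Let $\psi(t)$ be the point of $\mathcal V$ at which $F$ is nearest to $\widehat F(t)$. Fix $(z_0,y_0)\in\mathbb U\times J'$, and put $t=A_{\hat l}(z_0,y_0)$ and $\vartheta=\vartheta_{\hat l,t}$. The function $T_{\hat l}(\cdot,t)$ is Lipschitz and equals $y_0$ at $z_0$. So $z_0$ lies in a dyadic cube $Q_0$ of fixed side all of whose boxes are admissible.

For each of these boxes, (4) and the bound on $\mathcal D(\hat l)$ give $\int F(\vartheta)\,d\nu_R=\widehat F(t)+O(\delta)$. By continuity, some $z_R\in\overline R$ satisfies $F(\vartheta(z_R))=\widehat F(t)+O(\delta)$. Consequently $F(\psi(t))=\widehat F(t)+O(\delta)$. Since $f\ge1/L$, we also get $\vartheta(z_R)=\psi(t)+O(\delta)$.

The sampling inequality, applied to $\vartheta-\psi(t)$, extends the last estimate to $z_0$. Therefore, uniformly on $\mathbb U\times J'$,
$$A_\lambda=\psi(A_{\hat l})+O(\delta),\qquad F(A_\lambda)=\widehat F(A_{\hat l})+O(\delta).\tag{5}$$

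### B.4 Stability of the equation

What follows is a local stability argument for Cauchy's equation, of the type introduced in [13]. The step on second differences is the simplest case of Whitney's inequality [21].

Fix $b$, and put
$$I_b=\Lambda_{\hat l}(b,[0,1]),\qquad J_b=\Lambda_{\hat l}(b,J'),\qquad g=\Lambda_\lambda(b,\cdot)\circ\Lambda_{\hat l}(b,\cdot)^{-1}.$$
Both intervals have length between $c$ and $C$. By (5), $g(v')-g(v)=\psi(v'-v)+O(\delta)$ for $(v,v')\in I_b\times J_b$. Hence
$$g(v'+t)-g(v')=g(v+t)-g(v)+O(\delta)\tag{6}$$
whenever $v,v+t\in I_b$ and $v',v'+t\in J_b$.

Applying (6) twice shows that the second differences of $g$ on $J_b$ with step at most $|I_b|$ are $O(\delta)$. A second difference of step $mt$ is a sum of $m^2$ second differences of step $t$. So the bound holds for every step.

Subtract from $g$ its chord on $J_b$, whose slope we call $c_b$. Take a point where the remainder has maximal modulus, and use as step its distance to the nearest endpoint. The second difference centred at that point has modulus at least this maximum. The remainder is therefore $O(\delta)$.

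By (6) and a bounded number of additions, $g$ is also within $C\delta$ of an affine function of slope $c_b$ on $I_b$. Thus, for some $\Delta_b$,
$$\psi(t)=c_bt+\Delta_b+O(\delta)\qquad\text{for }t\in J_b-I_b .$$

The intervals $J_b-I_b$ are uniformly bounded and have length at least $1/L$. Their endpoints are Lipschitz in $b$. If $|b-b'|\le c$, they overlap over a length at least $1/(2L)$, which forces $|c_b-c_{b'}|+|\Delta_b-\Delta_{b'}|\le C\delta$. A bounded number of such steps joins any $b$ to $0$.

Finally, the normalization in $\Sigma$ gives $c_0=1$. With $\Delta=\Delta_0$, the theorem follows from (5). ∎

## Appendix C. Proof of Theorem 3.2

Let $\Upsilon(v)$ be the variation of $f$ on $(-\infty,v]$. If $|v'-v|\le\epsilon$, then $|f(v')-f(v)|\le\Upsilon(v+\epsilon)-\Upsilon(v-\epsilon)$. Moreover,
$$\int_{v_1}^{v_2}[\Upsilon(v+\epsilon)-\Upsilon(v-\epsilon)]\,dv\le2\epsilon\,[\Upsilon(v_2+\epsilon)-\Upsilon(v_1-\epsilon)]\le2L\epsilon.\tag{7}$$

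### C.1 The denominators

Define
$$m(b,y)=\int\omega(u)f(A_\lambda(z,y))\,du,\qquad m^*(z)=\int\omega^*(y)f(A_\lambda(z,y))\,dy .$$
Both lie in $[1/L,L]$.

By Theorem 3.1, $\widehat F(A_{\hat l})=\bar F(A_{\hat l}+\Delta)+O(\delta)$ on $\mathbb U\times J'$. The function $\omega/\hat l$ is Lipschitz and $\partial_uA_{\hat l}=-\hat l$. After integration by parts, the denominator of (1) is
$$\int\omega\,f(A_{\hat l}+\Delta)\,du+O(\delta)=m(x)+O(\delta).$$
The last equality uses Theorem 3.1, the change of variable $v=A_\lambda(z,y)$ and (7). In the same way, the denominator of (2) is $m^*(x)+O(\delta)$.

### C.2 The numerators in case A

For (1), let $\varphi(z,y)=\omega(u)\mathbb K_h((b,y)-x)$. By Lemma A.2, the numerator differs from its compensator by $O(h^{-d}\sqrt{h^dr_n})=O(h^s)$. The substitution $y=T_\lambda(z,v)$, at fixed $b$ and $v$, gives
$$\int_{\mathbb U}\bar\varphi=\int\mathbb K_h(\cdot-x)\,\lambda\,m_n,\qquad m_n(b,y)=\int\frac\omega\lambda\big(b,T_\lambda((b,y),-v)\big)\,F_n(dv).$$
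Only $v\le L\ell$ contributes. By (3), $\|m_n\|_s\le C$ on $\mathbb W$, *whatever the subprobability $F_n$*. Hence $\int\bar\varphi=\lambda(x)m_n(x)+O(h^s)$. By Fubini's theorem and an integration by parts,
$$m_n(b,y)=\int\partial_u\Big(\frac\omega\lambda\Big)F_n(A_\lambda(z,y))\,du=m(b,y)+O(\delta).$$
The numerator of (1) is thus $\lambda(x)m(x)+O(h^s)$.

For (2), let $\varphi^*(z,y)=\chi(y)(\partial_d\mathbb K_k)(z-x)$. The stochastic error is $O(k^{-d-1}\sqrt{k^dr_n})=O(k^s)$. Put $\mu(z)=\int\chi(T_\lambda(z,v))F_n(dv)$. Then
$$\partial_u\mu=-\lambda m_n^*,\qquad m_n^*(z)=\int\frac{\omega^*}\lambda\big(b,T_\lambda(z,v)\big)\,F_n(dv).$$
As above, $\|\mu\|_s+\|m_n^*\|_s\le C$ and $m_n^*=m^*+O(\delta)$. Integrating by parts,
$$\int_{\mathbb U}\overline{\varphi^*}=\int\mathbb K_k(\cdot-x)\,\lambda\,m_n^*=\lambda(x)m^*(x)+O(k^s).$$
Together with C.1, this proves the theorem in case A.

### C.3 The numerators in case B

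The computations of C.2 remain valid with $F_n=F$. It remains to compare the compensators $\sum_iw_i\bar\varphi(Z_i)$ and $\sum_iw_i\overline{\varphi^*}(Z_i)$ with the corresponding integrals.

For a positive function $l$, set
$$g_l(z)=\omega(u)\int\mathbb K_h\big((b,T_l(z,v))-x\big)f(v)\,dv=\omega(u)\int\mathbb K_h((b,y)-x)\,l(b,y)f(A_l(z,y))\,dy .$$
Then $\bar\varphi=g_\lambda$. Let $\lambda_*$ be the convolution of $\lambda$ with $\mathbb K_h$. It satisfies $|\lambda_*-\lambda|\le Ch^s$, and $|D^j\lambda_*|\le C_jh^{1-j}$ for $j\ge1$.

On the relevant region, the rescaled function $h^{-1}\Lambda_{\lambda_*}(h\,\cdot)$ has bounded derivatives of each order $j\ge1$, and its derivative in $u$ is at least $1/(2L)$. The implicit function theorem gives $|D_z^jT_{\lambda_*}|\le C_jh^{1-j}$. By the first expression of $g_l$, Lemma A.1 applies to $h^dg_{\lambda_*}$. The quadrature error of $g_{\lambda_*}$ is therefore $O(h^{-d}n^{-2})=O(1/n)$.

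Write $x=(b_0,y_0)$ and $v(u)=A_\lambda((b_0,u),y_0)$. The second expression of $g_l$, together with (7) and $h^s\le h$, gives
$$|g_\lambda-g_{\lambda_*}|(z)\le Ch^{s-d}\,\mathbf 1\{|b-b_0|\le Ch\}\,\big[h+\Upsilon(v(u)+Ch)-\Upsilon(v(u)-Ch)\big].$$
Since $\zeta\le h$, we can enlarge $C$ so that the right-hand side bounds the supremum of the left-hand side over the site of $z$. By (7), the right-hand side has integral $O(h^s)$ over $\mathbb U$. Each site carries absolute weight at most $C\zeta^d$. So both $\int|g_\lambda-g_{\lambda_*}|$ and $\sum_i|w_i||g_\lambda-g_{\lambda_*}|(Z_i)$ are $O(h^s)$. This proves the downstream bound.

Upstream, $\overline{\varphi^*}=\mu\cdot(\partial_d\mathbb K_k)(\cdot-x)$. Replace $\mu$ on each cell by its Taylor polynomial of degree $\lceil s\rceil-1$. This changes the sum and the integral by $O(\eta^s/k)$, which is $O(k^s)$ by the choice of $\gamma$ when $2s(s+1)>d$. Since $k\ge h$, Lemma A.1 applies to $k^{d+1}$ times the resulting function. The remaining error is $O(k^{-d-1}n^{-2})=O(1/n)$. ∎

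## Appendix D. Proof of Theorem 3.4

We use the following consequence of [20, Theorem 2.5]. Suppose that parameters $\lambda_0,\dots,\lambda_m$ are at mutual distance at least $2\epsilon$, and that the Kullback divergences satisfy $KL(\mathbb P_j,\mathbb P_0)\le\frac1{10}\log m$. If $m$ is large, every estimator errs by at least $\epsilon$ with probability at least $1/2$ under some $\mathbb P_j$.

Take $Z_0$ uniform on $\mathbb U$, so that the pairs $(Z_i,Y_i)$ are i.i.d. Let $\phi\ge0$ be a nonzero smooth function supported in the unit ball, and let $\lambda_0=1$. For $a\in\{h,k\}$, put
$$t_j=c_0a^{s+1}\phi\Big(\frac{\cdot-x_j}a\Big),\qquad\lambda_j=1+\partial_dt_j .$$
Choose $m\asymp a^{-d}$ points $x_j$ so that the supports are disjoint and lie in $\mathbb W_0$ if $a=h$, and in $\mathbb U_0$ if $a=k$. For small $c_0$, we have $\lambda_j\in\Sigma$ and $\mathcal V=[\ell-2,\ell]$. The mutual distances are at least $c\,c_0a^s$.

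Since $\log m\asymp\log n$, it suffices to bound the $\chi^2$ divergence for one pair by $Cc_0^2r_n$, and then to take $c_0$ small.

*Item 1.* Here $A_{\lambda_j}(z,y)=y-u+t_j(b,y)$. The laws of $(Z,Y)$ under $\lambda_j$ and $\lambda_0$ agree except where $(b,y)$ is in the support of $t_j$. There the densities are $\lambda_jf(y-u+t_j)$ and $f(y-u)\ge c$, and they differ by at most $Cc_0h^s$. The divergence is at most $Cc_0^2h^{2s+d}=Cc_0^2r_n$.

*Item 2.* Here $A_{\lambda_j}(z,y)=y-u-t_j(z)$ for $y\ge1$. Since $V>1$, no jump occurs in $\mathbb U$, and
$$Y=(U+t_j(Z)+V)\wedge(\ell+1).$$
The $\mathrm{Gamma}(3,1)$ law shifted by $t\in[0,1]$ has density $(1-t/v)_+^2e^t$ with respect to the unshifted law. This differs from one by at most $Ct(1+1/v)$, so the divergence between the two laws is at most $Ct^2$. Integrating over $Z$ gives $Cc_0^2k^{2s+2+d}=Cc_0^2r_n$. ∎

## Appendix E. Proof of Theorem 3.5

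Given $\mathcal F_{i-1}$, the $i$-th summand of $n\mathcal E(x)$ has mean
$$e_i(x)=\iint\mathbb K_h((b,y)-x)\int\omega(u)\,q_i(z)\,f_i(A_\lambda(z,y))\,du\;db\,dy .$$
This summand is $O(h^{1-d})$ and is nonzero with conditional probability $O(h^{d-1})$. By Freedman's inequality, uniformly in $x$,
$$\mathcal E=\frac1n\sum_{i=1}^ne_i+O\Big(\sqrt{r_n/h^{d-1}}\Big)=\frac1n\sum_{i=1}^ne_i+O(\delta).\tag{8}$$
The second equality holds because $|R|\le Ch^{d-1}$.

### E.1 Case A

We integrate by parts against the score of $q_i$, as in average derivative estimation [19]. To obtain bounds that are uniform in $\hat l$, we first replace $g=\omega/\hat l$ by a piecewise polynomial $g^\sharp$.

On each transverse cube of side $h_1$, interpolate $g$ in $b$ by tensor Lagrange polynomials of degree $\lceil s\rceil$. This costs $O(h_1^s)$ and preserves the Hölder bound in $u$. Next, on each $u$-interval of length $h_2$, take the polynomial of degree at most $\lceil s\rceil+2$ with the same endpoint values and the same moments of orders $0,\dots,\lceil s\rceil$. This second operation is a bounded projection. Its error is $O(h_2^s)$ and has mean zero on each interval.

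The resulting $g^\sharp$ is a polynomial of bounded degree on each box. It is continuous in $u$ and vanishes at $u=0$ and $u=1$. Since $g$ is Lipschitz and the projection preserves constants, $|g^\sharp|+|\partial_ug^\sharp|\le C$. Moreover, $|\int_0^u(g^\sharp-g)|\le C(h_1^s+h_2^{s+1})\le C\delta$.

Theorem 3.1 gives $|\int_0^u(\lambda-\hat l)|\le C\delta$. Since $g-\omega/\lambda=(\lambda-\hat l)\,\omega/(\lambda\hat l)$, an integration by parts yields
$$\sup_{b,u}\Big|\int_0^u\Big(g^\sharp-\frac\omega\lambda\Big)(b,t)\,dt\Big|\le C\delta.\tag{9}$$

With $\partial_u\log q_i=0$ where $q_i=0$, define
$$\widehat{\mathcal E}(x)=\frac1n\sum_i\big(\partial_ug^\sharp+g^\sharp\,\partial_u\log q_i\big)(Z_i)\int_{Y_i}^\infty\mathbb K_h((B_i,y)-x)\,dy .$$
For a deterministic $g^\sharp$, the $i$-th summand has conditional mean
$$\iint\mathbb K_h\int\partial_u(g^\sharp q_i)\,F_{(i)}(A_\lambda)\,du\;db\,dy=\iint\mathbb K_h\int g^\sharp\,q_i\lambda f_i(A_\lambda)\,du\;db\,dy .$$
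The function $u\mapsto q_i\lambda f_i(A_\lambda)$ is bounded by $C$ and has variation at most $C$. So this expression equals $e_i(x)+O(\delta)$ for every $g^\sharp$ satisfying (9).

For the fluctuation, expand $g^\sharp$ and $\partial_ug^\sharp$ on each box in monomials rescaled to that box. The coefficients are bounded. By Freedman's inequality, the centred sum attached to each box and each monomial is
$$O\big(h^{1-d}\sqrt{|R|r_n}\big)=O\big(h^{1-d}|R|\delta\big),$$
simultaneously over boxes, monomials and $x$. Since $h_1\le Ch$, the boxes that contribute have total volume $O(h^{d-1})$. The fluctuation is thus $O(\delta)$ uniformly over the coefficients, and in particular for the data-dependent $g^\sharp$. With (8), this proves item 1.

### E.2 Case B

Let $\hat f$ be the derivative of the convolution of $\widehat F$ with a smooth, compactly supported kernel of bandwidth $a=\delta^{1/(\beta+1)}$, whose moments of orders $1$ to $\lceil\beta\rceil$ vanish. Define
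$$\widehat{\mathcal E}(x)=\frac1n\sum_i\omega(U_i)\int\mathbb K_h((B_i,y)-x)\,\hat f(A_{\hat l}(Z_i,y))\,dy .$$
The values of $y$ that contribute stay at a fixed distance from the endpoints of $J'$. By Theorem 3.1, $\widehat F(t)=F(t+\Delta)+O(\delta)$ near each relevant value $t=A_{\hat l}(Z_i,y)$. Hence
$$\hat f(A_{\hat l})=f(A_\lambda)+O(a^\beta+\delta/a)=f(A_\lambda)+O\big(\delta^{\beta/(\beta+1)}\big).$$

By Freedman's inequality, only $O(nh^{d-1})$ summands are nonzero, uniformly in $x$. Replacing $\hat f(A_{\hat l})$ by $f(A_\lambda)$ therefore changes $\widehat{\mathcal E}$ by $O(\delta^{\beta/(\beta+1)})$. After this replacement, the summands have conditional means $e_i(x)$ and obey the bounds used for (8). This proves item 2. ∎
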